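\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\emax}{\varepsilon_{\max}}

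\title{The Optimal Error Exponent of Ranking-based Tests of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limnios and Cl\'emen\c{c}on test independence by means of a scoring function learned over a VC class. They bound the type-II error by a multiple of $\exp(-cN(\varepsilon-\delta)^2)$, where $\varepsilon$ measures the departure from independence in the ROC space and $\delta$ is the bias of the class. We determine the best exponent that such a bound can have. It is given by a variational formula and depends on $\varepsilon$ and $\delta$ only through their difference. We construct one permutation test that attains it for all bounded nondecreasing score-generating functions at once, without smoothness assumptions. The guarantee is nonasymptotic and takes effect at the smallest possible order of sample size. For small departures its second-order term is of optimal order too. We also prove that, for small departures, the original test reaches at most a quarter of the optimal exponent.
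\end{abstract}

\section{INTRODUCTION}

Consider $N$ independent copies $(\bX_i,\bY_i)$ of a random pair with values in $\Z=\X\times\Y$, law $F$ and marginals $H$ and $G$, all unknown. We wish to decide between
\[
\cH_0:\ F=H\otimes G\qquad\text{and}\qquad \cH_1:\ F\neq H\otimes G
\]
at a given level $\alpha$. This paper asks how fast the type-II error can decay, uniformly over the alternatives whose dependence is visible to a given class $\cS_0$ of scoring functions.

\paragraph{Ranking-based tests.}
Limnios and Cl\'emen\c{c}on \cite{LC}, building on \cite{CLV21,CLV23}, use part of the data to learn a function $\hat s\in\cS_0$ that ranks observed pairs above shuffled ones. They then apply a linear rank test, with score-generating function $\phi$, to the $n'$ remaining pairs, a proportion $p$ of which are left unshuffled. Their main result, Theorem 2 of \cite{LC}, assumes that $\phi$ is $\mathcal C^2$, that the scores have smooth densities and that $\cS_0$ is a VC class. For alternatives with departure at least $\varepsilon$ and bias at most $\delta$, and for large enough samples, it bounds the type-II error by
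\begin{equation}\label{eq:old}
18\exp\{-c_\phi n'(\varepsilon-\delta)^2/16\},\qquad\text{where } c_\phi\le p/(8\|\phi\|_\infty^2),
\end{equation}
plus an exponential term for the learning step. No lower bound is given there.

A related test based on a classifier is analyzed asymptotically in \cite{CLR}. For smooth or discrete alternatives, permutation tests attain minimax separation rates \cite{BKS,KBW}. Testing problems defined by a class of distinguishers or of level sets are studied in \cite{BDF,SWM}. To our knowledge, the optimal exponent in \eqref{eq:old} has not been determined.

\paragraph{Our contributions.}
Let $\Delta=\varepsilon-\delta$. We show that the optimal exponent per observation is
\[
E_\phi(\Delta)=\inf\big\{\KL(Q_1\otimes Q_2\,\|\,F):\ F\text{ has departure at least }\Delta,\ \ Q_1,Q_2\text{ arbitrary}\big\}.
\]
As in \cite{LC}, the bounds depend on $\cS_0$ only through its dimension $V$, and optimality refers to the worst class of that dimension. There are three results.
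\begin{enumerate}
\item One test, which uses none of $\phi,p,\varepsilon,\delta$, has type-II error at most $\exp\{-NE_\phi(\Delta-\text{remainder})\}$ for every $N$. The remainder is negligible as soon as $N\Delta^2\gg V+\log(1/\alpha)$ (Theorem~\ref{thm:main}).
\item No test has a larger exponent, and none succeeds with a sample of smaller order (Theorem~\ref{thm:lower}).
\item As $\Delta\to0$, the test of \cite{LC} achieves at most a fraction $p(1-p)n'/N$ of the optimal exponent (Theorem~\ref{thm:lower}). A new test is therefore needed.
\end{enumerate}

\paragraph{Connection to large deviations.}
For one fixed $F$ on a finite alphabet, the best exponent is known to be $\min\KL(Q_1\otimes Q_2\|F)$; see Lapidoth and Pfister \cite{LP}, and also \cite{TH}. Schmitt, Girardi and Burri \cite{SGB} study this quantity under the name of tumula information. Exact exponents at a fixed alternative are also known for kernel two-sample tests \cite{ZCCY}. These results do not give a uniform bound on general spaces. There the empirical measure need not be close to a product measure in any strong sense, and the departure from independence is a nonlinear function of unknown marginals.

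Our proof uses several existing ideas. We condition on the acceptance region, as Csisz\'ar \cite{Cs} and Marton \cite{Ma} condition on a rare event. We reweight the sample in the spirit of empirical likelihood \cite{Ki}, and we compare measures through hinge functions, as in the theory of lift zonoids \cite{KM}. A rejection-sampling coupling, similar to that of \cite{HRS}, reduces a dependent sample to an independent one.

Section~\ref{sec:prelim} introduces the exponent. Section~\ref{sec:main} presents the test and the error bounds, Section~\ref{sec:comp} compares them with \eqref{eq:old}, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}

All spaces are standard Borel, and suprema over $\cS_0$ are assumed measurable. We write $\mu(f)$ or $\mu f$ for $\int f\,\dd\mu$, and $[N]=\{1,\dots,N\}$. For a finite measure $\mu$ on a product space, $\mu^\otimes$ is the product of its two marginals, so that $F^\otimes=H\otimes G$. The letter $C$ denotes absolute constants that may change from line to line.

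\subsection{ROC Curves and Ranking Performance}

Fix $p\in(0,1)$ and a nondecreasing $\phi:[0,1]\to\mathbb R$ that is not constant on $(0,1)$. Set
\[
\bar\phi=\int_0^1\phi,\qquad v=\int_0^1(\phi-\bar\phi)^2,\qquad b=\phi(1)-\phi(0),\qquad \Lambda=2\min\{\mathrm{Lip}(\phi),\,b/p\}.
\]
The Lipschitz constant may be infinite, but $\Lambda$ is always finite and $\Lambda\ge2b$.

A \emph{rule} is a measurable map $c:\Z\to[0,1]$. The \emph{threshold rules} of a scoring function $s:\Z\to\mathbb R$ are the maps $\II\{s>t\}+a\II\{s=t\}$ with $t\in\mathbb R$, $a\in[0,1]$. The inverse ROC curve of $s$ is
\[
R_s(u)=\inf\{F^\otimes(c):\ c\text{ a threshold rule of }s,\ F(c)\ge u\},\qquad u\in(0,1).
\]
Let $R_F(u)$ be the same infimum over all rules. By the Neyman--Pearson lemma, it is the inverse ROC curve of the likelihood ratio. The ranking performance of \cite{CLV21,LC} and its optimal value are
\begin{equation}\label{eq:W}
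W_\phi(s)=\mathcal W[R_s],\qquad W^*_\phi=\mathcal W[R_F],\qquad
\mathcal W[R]=\int_0^1\phi\big(1-pu-(1-p)R(u)\big)\,\dd u .
\end{equation}
Equivalently, $W_\phi(s)=\EE\phi(U)$, where $Z\sim F$ and $U\in[0,1]$ is the rank of $s(Z)$ in the population $pF+(1-p)F^\otimes$, with ties broken at random.

The \emph{departure} of $F$ from independence is $D_\phi(F)=W^*_\phi-\bar\phi$. It lies between $0$ and $\emax=\mathcal W[0]-\bar\phi$. For $\phi(u)=u$ it equals $(1-p)(\mathrm{AUC}^*-1/2)$.

\subsection{Dependence through Relative Entropy}

Define
\[
\cI(F)=\inf_{Q_1,Q_2}\KL(Q_1\otimes Q_2\,\|\,F),\qquad
E_\phi(\Delta)=\inf\{\cI(F):\ D_\phi(F)\ge\Delta\},
\]
where $F$ ranges over all laws on all product spaces. The function $E_\phi$ is nondecreasing and vanishes for $\Delta\le0$. Given $\Delta>0$, we write throughout
\[
d=\frac{\Delta}{1-p},\qquad\text{and}\qquad \kappa=\frac{d}{\sqrt{v-2bd}}\quad\text{if }4bd\le v .
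\]

\begin{theorem}\label{thm:exp}{\sc (The exponent.)} Let $0<\Delta<\emax$.
\begin{itemize}
\item[(i)] $E_\phi$ is finite and continuous on $[0,\emax)$, and the infimum defining $E_\phi(\Delta)$ may be restricted to finite $\X$ and $\Y$.
\item[(ii)] $\displaystyle E_\phi(\Delta)\ge\max\Big\{\frac{d^2}{2(v+5bd)},\ \frac{d^2}{3b^2}\Big\}$. If $4bd\le v$, then $E_\phi(\Delta)\le\kappa^2/2$.
\item[(iii)] For $\phi(u)=u$, \quad $\displaystyle \frac13\log\frac1{1-2d}-\frac12\le E_\phi(\Delta)\le\frac13\log\frac1{1-2d}$.
\end{itemize}
\end{theorem}

In particular $E_\phi(\Delta)\sim d^2/(2v)$ as $\Delta\to0$. For the AUC criterion, the exponent is close to $6(\mathrm{AUC}^*-1/2)^2$ under weak dependence and to $-\frac13\log(1-\mathrm{AUC}^*)$ under strong dependence.

\section{METHODOLOGY AND THEORY}\label{sec:main}

\subsection{A Rank Statistic with Row and Column Effects}

The test scores all $N^2$ pairs $(\bX_i,\bY_j)$ and compares the diagonal of the resulting array with the whole array. For $s\in\cS_0$ and $t\in\mathbb R$, put $a_{s,t}(i,j)=\II\{s(\bX_i,\bY_j)>t\}$. Let $\cG$ be the symmetric convex hull of the following functions of $(i,j)\in[N]^2$:
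\begin{equation}\label{eq:gen}
a_{s,t}(i,j),\qquad \frac1N\sum_{k=1}^N\omega_k\,a_{s,t}(i,k),\qquad \frac1N\sum_{k=1}^N\omega_k\,a_{s,t}(k,j),
\end{equation}
where $s\in\cS_0$, $t\in\mathbb R$ and $\omega\in[0,1]^N$. The last two families describe how the scores react when the marginals are reweighted. The set $\cG$ is compact and contains the constant $1$, and its elements are bounded by $1$. It depends on the data only through the rankings of the $N^2$ pairs by the functions of $\cS_0$.

Let $\sU$ be the uniform law on $[N]^2$. For $\pi\in\mathfrak S_N$, let $\sP_\pi$ be the uniform law on $\{(i,\pi(i)):i\in[N]\}$, and let $\sP=\sP_{\rm id}$. Figure~\ref{fig:test} defines the test.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\smallskip
{\bf Input.} The sample, the class $\cS_0$ and the level $\alpha\in(0,1)$.
\begin{enumerate}
\item {\bf Ranking.} Rank the $N^2$ pairs and form the set $\cG$.
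\item {\bf Statistic.} With $g_+=\max(g,0)$, set $T(\pi)=\max_{g\in\cG}(\sP_\pi-\sU)(g_+)$ and $T=T({\rm id})$.
\item {\bf Calibration.} Let $\hat q_\alpha$ be the $(1-\alpha)$-quantile of $T(\pi)$ for $\pi$ uniform in $\mathfrak S_N$.
\end{enumerate}
{\bf Output.} $\Phi_\alpha=\II\{T>\hat q_\alpha\}$.
\smallskip
\end{minipage}}
\caption{The test $\Phi_\alpha$.}\label{fig:test}
\end{figure}

\begin{proposition}\label{prop:I}{\sc (Type-I error bound.)} For every $\cS_0$, every $N$ and every product law $F$, we have $\PP_F\{\Phi_\alpha=1\}\le\alpha$.
\end{proposition}

\subsection{Nonasymptotic Guarantees Under the Alternative}

\begin{hyp}\label{hyp:VC}
The sets $\{s>t\}$, $s\in\cS_0$, $t\in\mathbb R$, have VC dimension at most $V$, for an integer $V\ge1$.
\end{hyp}

For instance, any subset of a $k$-dimensional space of functions, such as the quadratic scores used in \cite{LC}, satisfies this with $V=k+1$. Remark~\ref{rem:sub} treats bounded VC-subgraph classes. The alternatives are those of \cite{LC}.

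\begin{definition}
For $\varepsilon>\delta\ge0$, let $\cH_1(\varepsilon)=\{F:D_\phi(F)\ge\varepsilon\}$ and $\cB(\delta)=\{F:W_\phi^*-\sup_{s\in\cS_0}W_\phi(s)\le\delta\}$. The maximal type-II error of a test $\Phi$ is
\[
\beta(\Phi)=\sup_{F\in\cH_1(\varepsilon)\cap\cB(\delta)}\PP_F\{\Phi=0\}.
\]
\end{definition}

From now on,
\[
\Delta=\varepsilon-\delta,\qquad r=\sqrt{\frac{V+\log(1/\alpha)}{N}} .
\]

\begin{theorem}\label{thm:main}{\sc (Type-II error bound.)}
There is an absolute constant $C$ such that, under Assumption~\ref{hyp:VC}, for all $N$, $\alpha$, $\phi$, $p$ and $\varepsilon>\delta\ge0$,
\begin{equation}\label{eq:main}
\beta(\Phi_\alpha)\le\exp\big\{-N E_\phi(\Delta-C\Lambda\rho)\big\},\qquad
\rho=r+\big(E_\phi(\Delta)\wedge1\big)^{2/3}r^{1/3}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bern}
\beta(\Phi_\alpha)\le\exp\Big\{-\frac{N(\Delta-C\Lambda r)_+^2}{2(1-p)^2v+C\Lambda\Delta}\Big\}.
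\end{equation}
\end{theorem}

For fixed $\phi$ and $p$, Theorem~\ref{thm:exp}(ii) shows that $\rho/\Delta\to0$ whenever $r/\Delta\to0$. The scores may have atoms and $\phi$ may have jumps. This covers $\phi(u)=u\II\{u\ge u_0\}$, which \cite{LC} use in their experiments but which their theorem excludes.

\begin{remark}\label{rem:sub}
Suppose instead that $\cS_0$ is a VC-subgraph class of dimension $\mathcal V$ bounded by $B$, and consider the alternatives whose score densities are bounded by $M$, as in \cite{LC}. Apply the test to the rounded scores $\lceil M\sqrt N s\rceil$. Then Theorem~\ref{thm:main} holds with
\[
V=\big\lceil C\big(\mathcal V+\log(2+MB\sqrt N)\big)\big\rceil .
\]
The exponent is unchanged, and $r$ acquires an additive logarithm. Some dependence on $MB$ is unavoidable in this setting. Both facts are proved in Appendix~\ref{app:rem}.
\end{remark}

\subsection{Optimality}

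\begin{theorem}\label{thm:lower}{\sc (Lower bounds.)} Let $0\le\delta<\varepsilon<\emax$ and $\alpha\le1/4$.
\begin{itemize}
\item[(i)] For every $\eta>0$ there is a class $\cS_0$ with one element such that all tests $\Phi_N$ of level $\alpha$ satisfy
\[
\limsup_{N\to\infty}\frac1N\log\frac1{\beta(\Phi_N)}\le E_\phi(\Delta)+\eta .
\]
\item[(ii)] Let $4bd\le v$. For every $V\ge1$ there is a finite class satisfying Assumption~\ref{hyp:VC} such that, for all $N$ and all tests $\Phi$ of level $\alpha$,
\[
\beta(\Phi)\ge\exp\Big\{-\frac12\Big(\sqrt N\,(\kappa-r/7)_++3\Big)^2\Big\},
\qquad\text{and}\quad\beta(\Phi)\ge\frac12\ \text{ if }\kappa\le r/7 .
\]
\item[(iii)] Let $4bd\le v$. There is a class with one element for which the test $\Phi^{\rm split}$ of \cite{LC} satisfies
\[
\limsup_{n'\to\infty}\frac1{n'}\log\frac1{\beta(\Phi^{\rm split})}\le p(1-p)\frac{\kappa^2}2 .
\]
\end{itemize}
If $\phi$ is $\mathcal C^2$, these bounds persist when the scoring functions must be bounded and the alternatives must satisfy the Sobolev condition of \cite[Assumption 2]{LC}.
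\end{theorem}

Let $\beta_N^*=\sup_{\cS_0}\inf_\Phi\beta(\Phi)$. The supremum is over all spaces and classes satisfying Assumption~\ref{hyp:VC}, and the infimum is over all tests of level $\alpha$.

\begin{corollary}\label{cor}
Fix $\phi$ and $p$, and let $0\le\delta<\varepsilon<\emax$ and $\alpha\le1/4$.
\begin{itemize}
\item[(i)] If $\varepsilon,\delta$ are fixed and $r\to0$, then $N^{-1}\log(1/\beta_N^*)\to E_\phi(\varepsilon-\delta)$.
\item[(ii)] If $\Delta\to0$ and $r/\Delta\to0$, then $\log(1/\beta_N^*)\sim Nd^2/(2v)$.
\item[(iii)] There are $c_1,c_2>0$, depending only on $\phi$ and $p$, such that for $c_2r\le\Delta\le c_1\sqrt r$,
\[
\frac18\sqrt{V+\log(1/\alpha)}-3\ \le\ d\sqrt{N/v}-\sqrt{2\log(1/\beta^*_N)}\ \le\ c_2\sqrt{V+\log(1/\alpha)} .
\]
\end{itemize}
The same statements hold with $\sup_{\cS_0}\beta(\Phi_\alpha)$ in place of $\beta_N^*$.
\end{corollary}

\section{NUMERICAL COMPARISON}\label{sec:comp}

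The exponent per observation in \eqref{eq:old} is at most $p\Delta^2/(128\|\phi\|_\infty^2)$. Theorem~\ref{thm:exp}(ii) and $b\le2\|\phi\|_\infty$ give $E_\phi(\Delta)\ge\Delta^2/(12(1-p)^2\|\phi\|^2_\infty)$. Since $p(1-p)^2\le4/27$, the new exponent is at least $72$ times larger, for all $\phi$, $p$ and $\Delta$.

The gap is wider in the experimental setting of \cite{LC}, where $\phi(u)=u$, $p=1/2$ and $n'=N/5$. Here $1/2+d$ is the AUC guaranteed within $\cS_0$. As $d\to0$, the exponents per observation are as follows, to leading order.
\begin{center}
\begin{tabular}{lc}
\hline
Guarantee of \cite[Theorem 2]{LC} & at most $d^2/5120$\\
Actual worst case of the test of \cite{LC} & at most $0.3\,d^2$\\
Test $\Phi_\alpha$, and optimum over all tests & $6\,d^2$\\
\hline
\end{tabular}
\end{center}

\section{CONCLUSION}\label{sec:conc}

The testing problem of \cite{LC} has minimax error exponent $E_\phi(\varepsilon-\delta)$, and one rank test attains it for every $\phi$ and $p$. Our results are statistical only. We give no efficient algorithm for $T$, and the permutation threshold, unlike that of \cite{LC}, cannot be tabulated in advance. We do not know whether $\rho$ can be replaced by $r$ in \eqref{eq:main} when $\Delta\gg\sqrt r$, nor whether the $\log N$ in Remark~\ref{rem:sub} can be removed.

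\begin{thebibliography}{99}\small
\bibitem{BKS} T. Berrett, I. Kontoyiannis, R. Samworth. Optimal rates for independence testing via $U$-statistic permutation tests. arXiv:2001.05513.
\bibitem{BDF} M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.
\bibitem{CLR} Z. Cai, J. Lei, K. Roeder. Asymptotic distribution-free independence test for high dimension data. arXiv:2110.07652.
\bibitem{CLV21} S. Cl\'emen\c{c}on, M. Limnios, N. Vayatis. Concentration inequalities for two-sample rank processes with application to bipartite ranking. \emph{Electron. J. Stat.} 15, 4659--4717, 2021.
\bibitem{CLV23} S. Cl\'emen\c{c}on, M. Limnios, N. Vayatis. A bipartite ranking approach to the two-sample problem. arXiv:2302.03592.
\bibitem{Cs} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 1984.
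\bibitem{HRS} N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{IS} Yu. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{KBW} I. Kim, S. Balakrishnan, L. Wasserman. Minimax optimality of permutation tests. arXiv:2003.13208.
\bibitem{Ki} Y. Kitamura. Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69, 2001.
\bibitem{KM} G. Koshevoy, K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli} 4, 1998.
\bibitem{LP} A. Lapidoth, C. Pfister. Testing against independence and a R\'enyi information measure. arXiv:1805.11059.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
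\bibitem{LC} M. Limnios, S. Cl\'emen\c{c}on. On ranking-based tests of independence. \emph{AISTATS}, PMLR 238, 2024. arXiv:2403.07464.
\bibitem{Ma} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory} 32, 1986.
\bibitem{Mau} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.
\bibitem{SGB} L. Schmitt, F. Girardi, L. Burri. Tumula information and doubly minimized Petz R\'enyi lautum information. arXiv:2603.17005.
\bibitem{SWM} K. Shi, Q. Wang, C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774.
\bibitem{TH} M. Tomamichel, M. Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{VW} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
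\bibitem{ZCCY} S. Zhu, B. Chen, Z. Chen, P. Yang. Asymptotically optimal one- and two-sample testing with kernels. arXiv:1908.10037.
\end{thebibliography}

\appendix

\section{PRELIMINARIES}

We use two elementary facts. For $x,y>0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{(x-y)^2}{2\max(x,y)}\le x\log\frac xy-x+y\le\frac{(x-y)^2}{2\min(x,y)} .
\end{equation}
For $x,A,B>0$ and $L\ge0$, separating the cases $BL\ge x$ and $BL<x$ shows that
\begin{equation}\label{eq:inv}
x\le\sqrt{2AL}+BL\quad\Longrightarrow\quad L\ge\frac{x^2}{2(A+Bx)} .
\end{equation}

\paragraph{Completion.} Let $\nu$ be a measure of mass at most $1$ on $\X\times\Y$. Adjoin a disjoint copy of $[0,1]$ to each of $\X$ and $\Y$, and spread the missing mass uniformly on the diagonal of the new square. Call the resulting law $\nu^\sharp$. The new diagonal is null for $(\nu^\sharp)^\otimes$, and the restriction of $(\nu^\sharp)^\otimes$ to $\X\times\Y$ is $\nu^\otimes$.

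\begin{lemma}\label{lem:roc}
Let $R,R':(0,1)\to[0,1]$ be nondecreasing and let $\eta\ge0$. If $R'(u-\eta)\le R(u)+\eta$ for all $u\in(\eta,1)$, then $\mathcal W[R']\ge\mathcal W[R]-\Lambda\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta<1$. Extend $\phi$ by $\phi(0)$ to the left of $0$, and put $y(u)=1-pu-(1-p)R(u)$. Then
\[
\mathcal W[R']\ge\eta\phi(0)+\int_\eta^1\phi(y(u)-\eta)\,\dd u\ge\int_0^1\phi(y(u)-\eta)\,\dd u-b\eta .
\]
The last integral is at least $\mathcal W[R]-\mathrm{Lip}(\phi)\eta$. It is also at least $\mathcal W[R]-b\eta/p$, because the image of Lebesgue measure by $y$ has density at most $1/p$ and $\int_0^1(\phi(t)-\phi(t-\eta))\,\dd t\le b\eta$.
\end{proof}

Write $\langle x\rangle$ for the fractional part of $x$.

\begin{lemma}\label{lem:h}
Let $4bd\le v$. There is a nondecreasing $h$ on $[0,1]$ with
\[
\textstyle\int h=0,\qquad \|h\|_\infty\le1/3,\qquad \|h\|_2^2\le(1-\|h\|_\infty)\kappa^2,
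\]
such that the law $F_h$ with density $1+h(\langle x+y\rangle)$ on $[0,1)^2$ has $D_\phi(F_h)=\Delta$. For $\theta,\theta'\in[0,1]$,
\begin{equation}\label{eq:klh}
\KL(1+\theta h\,\|\,1+\theta'h)\le(\theta-\theta')^2\kappa^2/2 .
\end{equation}
If $\phi$ is $\mathcal C^2$, so is $h$.
\end{lemma}

\begin{proof}
Let $\psi=\phi-\bar\phi$ and $a=d/v$, so that $|a\psi|\le ab\le1/4$. Let $\Theta$ be the quantile function of the density $1-pa\psi$, and set
\[
h=\frac{a\psi}{1-pa\psi}\circ\Theta .
\]
Then $\int h=0$, $\|h\|_\infty\le ab/(1-ab)$ and $\|h\|_2^2\le a^2v/(1-ab)$. As $\kappa^2=a^2v/(1-2ab)$, the stated bounds hold, and \eqref{eq:klh} follows from \eqref{eq:taylor}.

The law $F_h$ has uniform marginals and $s=\langle x+y\rangle$ is an optimal score. The variable $\Theta(s)$ has density $1-pa\psi$ under $F_h^\otimes$ and $1+(1-p)a\psi$ under $F_h$. It is therefore uniform under $pF_h+(1-p)F_h^\otimes$, and $D_\phi(F_h)=(1-p)av=\Delta$.
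\end{proof}

\section{TECHNICAL PROOFS}

\subsection{Proof of Theorem \ref{thm:exp}}

Write $\bar F=pF+(1-p)F^\otimes$, and let $U$ be the randomized rank of the likelihood ratio in the population $\bar F$.

\medskip\noindent\emph{(i)} By the Neyman--Pearson lemma, $\PP_F\{U>u\}=y_F(u):=\max\{F(c):\bar F(c)\le1-u\}$. Hence $W^*_\phi=\phi(0+)+\int_{(0,1)}y_F\,\dd\phi$. The same formula with $y_{\max}(u)=\min\{1,(1-u)/p\}$ gives $\bar\phi+\emax$.

Let $F_\gamma=((1-\gamma)F)^\sharp$ for $\gamma\in(0,1)$. Extend a rule attaining $y_F(u)$ by the constant $y_{\max}(u)$ on the new diagonal and by $0$ elsewhere. This shows that $y_{F_\gamma}\ge(1-\gamma)y_F+\gamma y_{\max}$, so $D_\phi(F_\gamma)\ge(1-\gamma)D_\phi(F)+\gamma\emax$. Also $\cI(F_\gamma)\le\cI(F)-\log(1-\gamma)$. Therefore
\[
0\le E_\phi(\Delta')-E_\phi(\Delta)\le\log\frac{\emax-\Delta}{\emax-\Delta'},\qquad 0\le\Delta\le\Delta'<\emax .
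\]
With $E_\phi(0)=0$, this gives finiteness and continuity.

Given $\eta>0$, continuity provides $F$ with $D_\phi(F)>\Delta$ and $\cI(F)<E_\phi(\Delta)+\eta$. Let $F_k$ be its images under increasing finite product partitions that generate the $\sigma$-field. Data processing gives $\cI(F_k)\le\cI(F)$. Every rule is a limit in $L_1(F+F^\otimes)$ of rules that are constant on the cells. Apply this to optimal rules at the points of a finite grid of values of $u$. For any $\eta'>0$ and large $k$, we get $R_{F_k}(u-\eta')\le R_F(u)+\eta'$ on $(\eta',1)$. By Lemma~\ref{lem:roc}, $D_\phi(F_k)\ge\Delta$ for large $k$.

\medskip\noindent\emph{(ii)} The upper bound is Lemma~\ref{lem:h} with $\theta=0$ and $\theta'=1$. For the lower bounds, let $Q=Q_1\otimes Q_2$ and $L=\KL(Q\|F)<\infty$. Both $\KL(Q_1\|H)$ and $\KL(Q_2\|G)$ are at most $L$. Hence $\KL(Q\|F^\otimes)\le2L$ and, by convexity, $\KL(Q\|\bar F)\le2L$.

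Put $\varphi(z)=\EE[\phi(U)\mid Z=z]-\bar\phi$. It takes values in an interval of length $b$ containing $0$, and
\[
\bar F\varphi=0,\qquad \bar F\varphi^2\le v,\qquad D_\phi(F)=(1-p)(F-F^\otimes)\varphi .
\]
Pinsker's inequality gives $(F-F^\otimes)\varphi\le b(\sqrt{L/2}+\sqrt L)\le b\sqrt{3L}$. This proves $E_\phi(\Delta)\ge d^2/(3b^2)$.

Now let $\tilde\varphi(x,y)=\varphi(x,y)-Q_2\varphi(x,\cdot)-Q_1\varphi(\cdot,y)+Q\varphi$. Then $Q\tilde\varphi=0$, $|\tilde\varphi|\le2b$ and $\tilde v:=Q\tilde\varphi^2\le Q\varphi^2$. Moreover
\[
(F-F^\otimes)\varphi=F\tilde\varphi-\big((H-Q_1)\otimes(G-Q_2)\big)\varphi\le F\tilde\varphi+bL .
\]
For the inequality, center $\varphi$ at the middle of its range and apply Pinsker's inequality to each factor. Since $\|\sqrt{\dd Q}-\sqrt{\dd\bar F}\|_2^2\le\KL(Q\|\bar F)$, the triangle inequality in $L_2$ gives $\sqrt{\tilde v}\le\sqrt v+b\sqrt{2L}$. For $0<\lambda<1/(2b)$, the variational formula for relative entropy yields
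\[
L\ge Q\log(1-\lambda\tilde\varphi)-\log F(1-\lambda\tilde\varphi)\ge\lambda F\tilde\varphi-\frac{\lambda^2\tilde v}{2(1-2b\lambda)} .
\]
Optimizing in $\lambda$ gives $F\tilde\varphi\le\sqrt{2\tilde vL}+2bL\le\sqrt{2vL}+4bL$. Thus, for every $F$,
\begin{equation}\label{eq:pinsker}
D_\phi(F)\le(1-p)\big(\sqrt{2v\,\cI(F)}+5b\,\cI(F)\big),
\end{equation}
and \eqref{eq:inv} gives the remaining bound.

\medskip\noindent\emph{(iii)} The completion of a point mass of weight $w$ has $\cI\le\log(1/w)$ and $2(1-\mathrm{AUC}^*)=w^3$. Taking $w^3=1-2d$ gives the upper bound.

For the lower bound, let $\X,\Y$ be finite, $D_\phi(F)\ge\Delta$, $Q=Q_1\otimes Q_2$ and $L=\KL(Q\|F)<\infty$. Then
\[
1-2d\ge2(1-\mathrm{AUC}^*)=\sum_{z,z'}\min\{F(z)F^\otimes(z'),\,F(z')F^\otimes(z)\}.
\]
On the support of $Q$, set $A=\log(F/Q)$, $A_1=\log(H/Q_1)$, $A_2=\log(G/Q_2)$, $\xi_k=A-A_k$ and $\ell=A-A_1-A_2$. Let $Z,Z'$ be independent with law $Q$. Restricting the sum to this support and applying Jensen's inequality, we get
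\[
\log(1-2d)\ge Q(3A-\xi_1-\xi_2)-\tfrac12\EE|\ell(Z)-\ell(Z')| .
\]
The identity $\ell(x,y)-\ell(x',y')=\xi_1(x,y)-\xi_1(x',y)+\xi_2(x',y)-\xi_2(x',y')$ shows that $\frac12\EE|\ell(Z)-\ell(Z')|\le Q|\xi_1|+Q|\xi_2|$. Also $Qe^{\xi_k}\le1$, so $Q(\xi_k)_+\le1/e$. As $QA=-L$, we obtain $\log(1-2d)\ge-3L-4/e$. Finally $4/(3e)<1/2$. \qed

\subsection{Proof of Proposition \ref{prop:I} and a bound on the threshold}

The cube $[0,1]^N$ is invariant under permutations of the coordinates. Hence $T(\pi)$ is the statistic $T$ computed from the pairs $(\bX_i,\bY_{\pi(i)})$. Under $\cH_0$ all these samples have the same law, and they share the same $\hat q_\alpha$. Averaging over $\pi$ proves the proposition. \qed

\begin{lemma}\label{lem:q}
Under Assumption~\ref{hyp:VC}, $\hat q_\alpha\le Cr$ for every sample.
\end{lemma}

\begin{proof}
Fix the sample. As $T(\pi)\le1$, we may assume $N\ge15$. We first compare a random permutation with sampling with replacement, in the spirit of \cite{Ho}.

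Draw $N$ independent cells $(I_l,J_l)$ from $\sU$, and let $\hat\sU$ be their empirical law. Call $l$ isolated if no other draw shares its row or its column. Choose $\pi$ uniformly among the permutations with $\pi(I_l)=J_l$ for all isolated $l$. The construction is invariant under relabeling of rows and of columns. So $\pi$ is uniform, and $\PP\{(I_l,J_l)=(i,j)\mid\pi\}$ depends only on whether $\pi(i)=j$. Therefore
\[
\EE[\hat\sU-\sU\mid\pi]=\theta(\sP_\pi-\sU),\qquad
\theta=\frac{\PP\{\pi(I_1)=J_1\}-1/N}{1-1/N}\ge e^{-2}-\frac1N\ge\frac1{15},
\]
since $1$ is isolated with probability $(1-1/N)^{2(N-1)}\ge e^{-2}$. Let $\epsilon_l$ be independent signs. Jensen's inequality, symmetrization and contraction \cite[Theorem 4.12]{LT} give
\[
\EE T(\pi)\le15\,\EE\max_{g\in\cG}(\hat\sU-\sU)(g_+)\le C\,\EE\max_{g\in\cG}\Big|\frac1N\sum_l\epsilon_lg(I_l,J_l)\Big| .
\]
The last maximum is attained at one of the generators \eqref{eq:gen}. For any $N$ fixed points $z_l$, a class of sets $A$ of VC dimension at most $V$ satisfies $\EE\sup_A|N^{-1}\sum_l\epsilon_l\II\{z_l\in A\}|\le C\sqrt{V/N}$ \cite[Theorem 2.6.4 and Corollary 2.2.8]{VW}. This handles the first family. For the second, the maximum is at most
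\[
\frac1N\sum_k\ \sup_{s,t}\Big|\frac1N\sum_l\epsilon_la_{s,t}(I_l,k)\Big|,
\]
and the same bound applies for each $k$. The third family is symmetric. Hence $\EE T(\pi)\le C\sqrt{V/N}$.

A transposition changes $T(\pi)$ by at most $2/N$. Revealing $\pi(1),\dots,\pi(N)$ in turn and applying Azuma's inequality, as in \cite{Mau}, gives $\PP\{T(\pi)\ge\EE T(\pi)+x\}\le e^{-Nx^2/8}$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that the test accepts with probability $e^{-NL}$ under $F$. We shall build a law $F''$ with $\cI(F'')\le L$ whose optimal ROC curve is nearly as high as the ROC curve of a given $s\in\cS_0$ under $F$. Lemma~\ref{lem:rew} finds an accepted sample that imitates $F$ after reweighting. Lemma~\ref{lem:transfer} moves the weights from the diagonal to the whole grid, where the uniform law is a product.

\begin{lemma}\label{lem:rew}{\sc (Reweighting.)}
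Let $F^N(\cA)=e^{-NL}>0$, let $s$ be any scoring function and let $2\le K\le N$. There are $(z_1,\dots,z_N)\in\cA$, $w\in(0,K]^N$ and $0\le\gamma\le C(L\wedge1)/K$ with the following properties. With $\bar w=N^{-1}\sum_iw_i$,
\begin{equation}\label{eq:cost}
-\frac1N\sum_i\log w_i=L+\gamma,\qquad \gamma+\log\bar w\le C\sqrt{KL/N}.
\end{equation}
With $\mu_w=N^{-1}\sum_iw_i\delta_{z_i}$, every threshold rule $c$ of $s$ satisfies
\begin{equation}\label{eq:imit}
\mu_w(1-c)\le F(1-c)+C\sqrt{K/N},\qquad \mu_w^\otimes(c)\le F^\otimes(c)+C\sqrt{K/N}.
\end{equation}
\end{lemma}

\begin{proof}
Draw $Z=(Z_1,\dots,Z_N)$ from $F^N(\cdot\mid\cA)$, and write $\EE_i$ for expectation given $Z_1,\dots,Z_{i-1}$. Let $q_i(\cdot)$ be the conditional density of $Z_i$ with respect to $F$. Almost surely $\prod_iq_i(Z_i)=e^{NL}$. Put $\Upsilon(q)=q\log q-q+1$ and $k_i=F(\Upsilon(q_i))$. The chain rule gives $\sum_i\EE k_i=NL$. Define
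\[
w_i=\min\Big\{\frac1{q_i(Z_i)},K\Big\},\qquad \ell_i=\Big(\log\frac1{Kq_i(Z_i)}\Big)_+,\qquad \gamma=\frac1N\sum_i\ell_i .
\]
The equality in \eqref{eq:cost} holds almost surely. We now bound three expectations.

\emph{The truncation.} For $q\le1/K\le1/2$ we have $\Upsilon(q)\ge0.15$ and $q\log(1/(Kq))\le1/K$. So
\[
\EE_i\ell_i\le F\{q_i<1/K\}/K\le C(k_i\wedge1)/K,
\]
and $\EE\gamma\le C(L\wedge1)/K$.

\emph{The total mass.} Let $\xi_i=w_i+\ell_i$. Then $\xi_i\le1/q_i(Z_i)$, so $\EE_i\xi_i\le1$. We claim that $\EE_i(\xi_i-1)^2\le20Kk_i$, and we compare the integrands with respect to $F$. Where $q=q_i\ge1/K$, the left one is $(1-q)^2/q$, which is at most $2K\Upsilon(q)$ by \eqref{eq:taylor}. Where $q<1/K$, it is at most $2qK^2+2q\log^2(1/(Kq))\le3K\le20K\Upsilon(q)$. This proves the claim. Now
\[
\gamma+\log\bar w\le\gamma+\bar w-1\le\frac1N\sum_i(\xi_i-\EE_i\xi_i).
\]
The summands are martingale differences, so $\EE(\gamma+\log\bar w)_+\le\sqrt{20KL/N}$.

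\emph{The ROC constraints.} Given $Z$, let $B_i$ be independent Bernoulli variables with means $w_i/K$. Given $Z_1,\dots,Z_{i-1}$, the event $\{B_i=1,Z_i\in\dd z\}$ has probability $\min\{q_i(z),1/K\}F(\dd z)$. We complete this measure to $F/K$. If $B_i=1$, set $Z_i'=Z_i$. If $B_i=0$, use fresh randomness to draw $Z_i'$ from the subprobability
\[
\frac{(1/K-q_i(z))_+\,F(\dd z)}{1-\EE_iB_i},
\]
and declare $Z_i'$ absent with the remaining probability. Given everything generated before step $i$, the point $Z_i'$ is present with probability $1/K$ and then has law $F$. So the $Z'_i$ are i.i.d.

Let $\Pi=(K/N)\sum_{i\text{ present}}\delta_{Z_i'}$. We have $\Pi\ge(K/N)\sum_iB_i\delta_{Z_i}$, and $w_iw_j\le K^2\EE[B_iB_j\mid Z]$ for all $i,j$, including $i=j$. Hence
\begin{equation}\label{eq:dom}
\mu_w\le\EE[\Pi\mid Z],\qquad \mu_w^\otimes\le\EE[\Pi^\otimes\mid Z].
\end{equation}
Write $\Pi=m\hat F_n$, where $n\sim\mathrm{Bin}(N,1/K)$, $m=Kn/N$, and $\hat F_n$ is the empirical law of $n$ independent draws from $F$. Then $\EE m=1$ and $\mathrm{Var}(m)\le K/N\le1$.

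Condition on $n\ge1$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\EE\sup_c|(\hat F_n-F)c|\le C/\sqrt n$, where $c$ ranges over the threshold rules of $s$. The same bound holds for $\hat F_n^\otimes-F^\otimes$. Indeed, the terms $i=j$ have total weight $1/n$, and the others form an average of empirical laws of $\lfloor n/2\rfloor$ independent draws from $F^\otimes$ \cite{Ho}. Integrating over $n$,
\[
\EE\sup_c\big(|(\Pi-F)(1-c)|+|(\Pi^\otimes-F^\otimes)c|\big)
\le\EE|m-1|+\EE|m^2-1|+C\sqrt{\tfrac KN}\,\EE(m^{1/2}+m^{3/2}),
\]
which is at most $C\sqrt{K/N}$. By \eqref{eq:dom} and Jensen's inequality, the variable
\[
S=\sup_c\Big\{\big((\mu_w-F)(1-c)\big)_++\big((\mu_w^\otimes-F^\otimes)c\big)_+\Big\}
\]
has $\EE S\le C\sqrt{K/N}$.

By Markov's inequality, with probability at least $1/4$ none of $\gamma$, $(\gamma+\log\bar w)_+$ and $S$ exceeds four times its mean. Such an outcome proves the lemma.
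\end{proof}

\begin{lemma}\label{lem:transfer}{\sc (Transfer.)}
For any sample and any $w\in(0,K]^N$, there is $f:[N]^2\to(0,K]$ such that
\[
\sU f=\bar w,\qquad \sU\log f\ge\frac1N\sum_i\log w_i,\qquad
\max_{g\in\cG}\Big|\frac1N\sum_iw_i\,g(i,i)-\sU(fg)\Big|\le2KT .
\]
\end{lemma}

\begin{proof}
Consider all couplings of a uniform $I\in[N]$ with a uniform $J\in[N]^2$, and the associated functions $f(j)=\EE[w_I\mid J=j]$. These form a compact convex set. Each has the first two properties, the second by Jensen's inequality. Also $\sU(fg)=\EE[w_Ig(J)]$. The set $\cG$ is compact, convex and symmetric. By the minimax theorem, it suffices to find for each $g\in\cG$ a coupling with
\[
\EE\big[w_I\big(g(I,I)-g(J)\big)\big]\le2KT .
\]
Choose one under which $w_I$ and $g(J)$ are comonotone. For each $\lambda\in(0,K)$ there is then $t\in[-1,1]$ such that $g(J)\ge t$ on $\{w_I>\lambda\}$ and $g(J)\le t$ on its complement. Thus
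\[
\EE[\II\{w_I>\lambda\}(g(J)-t)]=\sU(g-t)_+,\qquad
\EE[\II\{w_I>\lambda\}(g(I,I)-t)]\le\sP(g-t)_+ .
\]
Since $(g-t)/2\in\cG$, subtracting gives $\EE[\II\{w_I>\lambda\}(g(I,I)-g(J))]\le2T$. Integrate over $\lambda\in(0,K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $F\in\cH_1(\varepsilon)\cap\cB(\delta)$, and choose $s\in\cS_0$ with $W_\phi(s)-\bar\phi\ge\Delta-\Lambda r$. We may assume that $\cA=\{\Phi_\alpha=0\}$ has probability $e^{-NL}>0$. We claim that for every $K\ge2$ there is a law $F''$ with
\begin{equation}\label{eq:claim}
\cI(F'')\le L,\qquad D_\phi(F'')\ge\Delta-C\Lambda\eta,\qquad\text{where }\eta=K^2r+\frac{L\wedge1}K .
\end{equation}
If $\eta\ge1$, any product law will do, since $\Delta\le b\le\Lambda$. So let $\eta<1$. Then $K\le N$, because $r\ge N^{-1/2}$.

\emph{Step 1: a measure on the grid.} Take the sample $z_i=(x_i,y_i)$, the weights $w$ and the number $\gamma$ from Lemma~\ref{lem:rew}. This sample is accepted, so $T\le Cr$ by Lemma~\ref{lem:q}. Take $f$ from Lemma~\ref{lem:transfer}, and let $\mu$ have density $f$ with respect to $\sU$.

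Let $c$ be a threshold rule of $s$, and write $c(i,j)=c(x_i,y_j)$. On the finite grid, $c$ is a convex combination of two functions $a_{s,t}$, so $c\in\cG$. The measures $\mu$ and $\mu_w$ have the same mass, whence $\mu(1-c)\le\mu_w(1-c)+2KT$.

Let $f_1,f_2\in[0,K]^N$ be the row and column averages of $f$, and put $\Gamma(u,u')=N^{-2}\sum_{i,j}u_iu'_jc(i,j)$. Then
\[
\mu^\otimes(c)-\mu_w^\otimes(c)=\Gamma(f_1,f_2)-\Gamma(w,w)=\Gamma(f_1-w,f_2)+\Gamma(w,f_2-w).
\]
The function $g(i,j)=N^{-1}\sum_kc(i,k)f_2(k)/K$ belongs to $\cG$, and
\[
\Gamma(f_1-w,f_2)=K\Big(\sU(fg)-\frac1N\sum_iw_ig(i,i)\Big)\le2K^2T .
\]
The other term is bounded in the same way, using $g(i,j)=N^{-1}\sum_kc(k,j)w_k/K$. Combining this with \eqref{eq:imit},
\begin{equation}\label{eq:mu}
\mu(1-c)\le F(1-c)+C\eta,\qquad \mu^\otimes(c)\le F^\otimes(c)+C\eta .
\end{equation}

\emph{Step 2: normalization.} Let $\theta=\min\{e^\gamma,1/\bar w\}$. The measure $\theta\mu$ has mass at most $1$; let $F'=(\theta\mu)^\sharp$. By Lemma~\ref{lem:transfer} and \eqref{eq:cost},
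\[
\KL(\sU\|F')=-\sU\log(\theta f)\le L+(\gamma+\log\bar w)_+\le L':=L+C\sqrt{KL/N}.
\]
Extend $c$ to a rule $c'$ equal to $1$ on the new diagonal and to $0$ at the other new points. Then $F'(1-c')=\theta\mu(1-c)$ and $F'^{\otimes}(c')=\theta^2\mu^\otimes(c)$. Since $\theta\le e^\gamma$ and $\gamma\le C\eta\le C$, \eqref{eq:mu} gives
\begin{equation}\label{eq:Fp}
F'(c')\ge F(c)-C\eta,\qquad F'^{\otimes}(c')\le F^\otimes(c)+C\eta .
\end{equation}

\emph{Step 3: removing the excess entropy.} Let $F''=(1-\lambda)F'+\lambda\sU$ with $\lambda=1-L/L'$, or $\lambda=0$ if $L=0$. By convexity $\KL(\sU\|F'')\le L$. As $\sU$ is a product law, $\cI(F'')\le L$. By Pinsker's inequality, the total variation distance between $F''$ and $F'$ is at most $\lambda\sqrt{L'/2}\le C\sqrt{K/N}\le C\eta$. The distance between the products of their marginals is at most twice as large.

So \eqref{eq:Fp} also holds for $F''$, for every threshold rule $c$ of $s$. Hence $R_{F''}(u-C\eta)\le R_s(u)+C\eta$, and Lemma~\ref{lem:roc} proves \eqref{eq:claim}.

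\emph{Step 4: choice of $K$.} If $L\ge E_\phi(\Delta)$, the bound \eqref{eq:main} holds for $F$. Otherwise take $K=\max\{2,((L\wedge1)/r)^{1/3}\}$. Then $\eta\le4\rho$, and \eqref{eq:claim} gives $L\ge E_\phi(\Delta-C\Lambda\rho)$. This proves \eqref{eq:main}.

Finally take $K=2$ and apply \eqref{eq:pinsker} to $F''$. This gives
\[
\Delta-C\Lambda r\le(1-p)\sqrt{2vL}+C\Lambda L,
\]
and \eqref{eq:bern} follows from \eqref{eq:inv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that the bias can be filled by a dependence that no test detects.

\begin{lemma}\label{lem:hide}
Append to each of $\X$ and $\Y$ a coordinate in $[0,1)$ that the functions of $\cS_0$ ignore. Let $F_0$ be a law on the original space with $D_\phi(F_0)\ge\Delta$ and with an optimal score in $\cS_0$. If $\varepsilon<\emax$, every test on the enlarged space satisfies $\beta(\Phi)\ge\PP_{F_0\otimes\mathrm{Leb}}\{\Phi=0\}$.
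\end{lemma}

\begin{proof}
If $D_\phi(F_0)\ge\varepsilon$, then $F_0\otimes\mathrm{Leb}$ is itself an admissible alternative. Otherwise, for $k\ge1$ and $\lambda\in(0,1]$, let $\nu_k$ be uniform on $\{(x,y)\in[0,1)^2:\langle y-kx\rangle<\lambda\}$. Its marginals are uniform, so the optimal inverse ROC curve of $F_0\otimes\nu_k$ is $\lambda R_{F_0}$. By Lemma~\ref{lem:roc}, $\mathcal W[\lambda R_{F_0}]$ is continuous in $\lambda\in[0,1]$. We may thus choose $\lambda>0$ with $D_\phi(F_0\otimes\nu_k)=\varepsilon$ for all $k$. The laws of the scores are unchanged, so the bias is $\varepsilon-D_\phi(F_0)\le\delta$.

Under Lebesgue measure, the variables $\langle y-kx\rangle$, $k\ge1$, are uniform and pairwise independent. Hence the $\chi^2$-divergence of $m^{-1}\sum_{k\le m}\nu_k^N$ from Lebesgue measure is $(\lambda^{-N}-1)/m$. Let $m\to\infty$.
\end{proof}

It is therefore enough to bound from below the acceptance probability under laws $F_0$ as in the lemma. The appended coordinates act only as independent randomization, and we omit them. We use the inequality behind Stein's lemma:
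\begin{equation}\label{eq:stein}
P(A)\ge e^{-t}\big(Q(A)-Q\{\log(\dd Q/\dd P)>t\}\big).
\end{equation}

\medskip\noindent\emph{(i)} By Theorem~\ref{thm:exp}(i), there are a law $F_0$ on a finite space and a product law $Q$ with $D_\phi(F_0)\ge\Delta$ and $\KL(Q\|F_0)<E_\phi(\Delta)+\eta$. Let $\cS_0$ consist of the likelihood ratio $\dd F_0/\dd F_0^\otimes$. A test of level $\alpha$ accepts with probability at least $3/4$ under $Q^N$. Apply \eqref{eq:stein} to $F_0^N$ and $Q^N$ with $t=N(E_\phi(\Delta)+\eta)$, and use the law of large numbers.

\medskip\noindent\emph{(ii)} Let $m=\lfloor2^{V/2}\rfloor$, $\X=[0,1)^m$, $\Y=[0,1)$ and $s_k(x,y)=\langle x^k+y\rangle$ for $k\le m$. The level sets have at most $mV+2<2^{V+1}$ traces on $V+1$ points, so Assumption~\ref{hyp:VC} holds. Under Lebesgue measure $Q$ the $s_k$ are independent and uniform. With $h$ from Lemma~\ref{lem:h}, let $F_{k,\theta}$ have density $1+\theta h(s_k)$. Each $F_{k,1}$ has uniform marginals, departure $\Delta$ and optimal score $s_k$.

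Put $\theta=\min\{1,r/(7\kappa)\}$. We first use the second moment method \cite{IS} to show that the weakened laws $F_{k,\theta}$ are not detectable. As $\alpha\le1/4$, we have $1+m/\alpha\ge2^{V/2}\alpha^{-1/2}$. Hence
\[
N\theta^2\|h\|_2^2\le\frac{Nr^2}{49}\le\frac1{16}\log\Big(1+\frac m\alpha\Big)\le\log\Big(1+\frac m{16\alpha}\Big).
\]
The $\chi^2$-divergence of $m^{-1}\sum_kF_{k,\theta}^N$ from $Q^N$ equals $((1+\theta^2\|h\|_2^2)^N-1)/m$, so it is at most $1/(16\alpha)$. By the Cauchy--Schwarz inequality, the test rejects under this mixture with probability at most $\alpha+1/4\le1/2$. Thus $F_{k,\theta}^N\{\Phi=0\}\ge1/2$ for some $k$. This settles the case $\theta=1$.

Otherwise let $x=\sqrt N(1-\theta)\kappa=\sqrt N(\kappa-r/7)>0$. Under $F^N_{k,\theta}$, the variable $\log(\dd F^N_{k,\theta}/\dd F^N_{k,1})$ has mean at most $x^2/2$ by \eqref{eq:klh}. Its variance is at most
\[
N(1-\theta)^2\|h\|_2^2\,\frac{1+\|h\|_\infty}{(1-\|h\|_\infty)^2}\le2x^2 .
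\]
Chebyshev's inequality and \eqref{eq:stein} with $t=x^2/2+3x$ give $F_{k,1}^N\{\Phi=0\}\ge\frac14e^{-t}\ge e^{-(x+3)^2/2}$.

\medskip\noindent\emph{(iii)} Take $F_0=F_h$ and $\cS_0=\{s\}$ with $s=\langle x+y\rangle$. The test of \cite{LC} is a two-sample rank test of level $\alpha$. It is applied to $\lfloor pn'\rfloor$ scores of observed pairs and to $l=n'-\lfloor pn'\rfloor$ scores $\langle X_i+Y_{\sigma(i)}\rangle$. The latter come from other observations, and $\sigma$ is uniform in $\mathfrak S_l$.

The variables $S_i=\langle X_i+Y_i\rangle$ are i.i.d.\ with density $1+h$, and they are independent of the uniform $X_i$. The shuffled scores equal $X_i-X_{\sigma(i)}+S_{\sigma(i)}$ modulo $1$. With probability $1/l$, $\sigma$ is a single cycle. In that case $(X_i-X_{\sigma(i)})_i$ is uniform on the subgroup of $(\mathbb R/\mathbb Z)^l$ with zero sum. The shuffled scores then have joint density $(1+h)^{*l}(t_1+\dots+t_l)\ge2/3$, where $*$ is convolution on the circle.\footnote{This also shows that the shuffled pairs are not exactly i.i.d.\ under the alternative, contrary to \cite[Proposition 1]{LC}. We do not use that proposition.}

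The acceptance probability is therefore at least $2/(3l)$ times its value under the law $P$ for which the shuffled scores are replaced by i.i.d.\ uniform variables. Let $Q$ make all $n'$ scores i.i.d.\ with density $1+ph$. Under $Q$ the rank test accepts with probability at least $3/4$. By the law of large numbers and \eqref{eq:klh}, $(1/n')\log(\dd Q/\dd P)$ converges in $Q$-probability to a number at most
\[
p(1-p)^2\kappa^2/2+(1-p)p^2\kappa^2/2=p(1-p)\kappa^2/2 .
\]
Conclude by \eqref{eq:stein}.

\medskip\noindent\emph{Smooth scores.} Assumption 2 of \cite{LC} asks that the scores have twice differentiable densities under $F$ and $F^\otimes$, with $\mathcal W^{2,\infty}$-norms at most a given $M$. Let $\zeta$ be a smooth density that is positive exactly on $(-1,1)$. In (i), recode the score increasingly with values in $3\mathbb N$, and add to it a new independent coordinate of $\bX$ with density $\zeta$. In (ii) and (iii), compose the scores with the quantile function of $\zeta$. The scores remain optimal and bounded, and their densities are $\mathcal C^2$ with compact support. Multiplying the scores by a large constant brings the Sobolev norms below $M$. Lemma~\ref{lem:hide} does not change these densities. \qed

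\subsection{Proofs of Corollary \ref{cor} and Remark \ref{rem:sub}}\label{app:rem}

\emph{Corollary~\ref{cor}.} Part (i) follows from \eqref{eq:main}, the continuity of $E_\phi$ and Theorem~\ref{thm:lower}(i) at level $1/4$. For small $\Delta$ and $r\le\Delta$, \eqref{eq:bern} and Theorem~\ref{thm:lower}(ii) give
\[
\sqrt N\Big(\frac d{\sqrt v}-O(r+\Delta^2)\Big)\le\sqrt{2\log(1/\beta_N^*)}\le\sqrt N\Big(\frac d{\sqrt v}+O(\Delta^2)-\frac r7\Big)_++3,
\]
with constants depending only on $\phi$ and $p$. Since $\sqrt Nr\ge1$, this proves (ii). In (iii) we have $\Delta^2\le c_1^2r$ and $\Delta\le c_1^2/c_2$, so it suffices to take $c_1$ small and $c_2$ large. All upper bounds on $\beta_N^*$ used here are bounds on $\sup_{\cS_0}\beta(\Phi_\alpha)$. \qed

\medskip\noindent\emph{Remark~\ref{rem:sub}.} Let $\tau=1/(M\sqrt N)$. The level sets of the rounded scores are the sets $\{s>k\tau\}$, for at most $2B/\tau+4$ integers $k$. For each $k$ they have VC dimension at most $\mathcal V$. By Sauer's lemma, their union has dimension at most $C(\mathcal V+\log(2+B/\tau))$.

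A threshold rule $c$ of $s$ at $t\in(k\tau,(k+1)\tau]$ satisfies $c\le\II\{s>k\tau\}$ and $F^\otimes\{s>k\tau\}\le F^\otimes(c)+M\tau$. By Lemma~\ref{lem:roc}, rounding increases the bias by at most $\Lambda/\sqrt N\le\Lambda r$. This is absorbed by the constant in Theorem~\ref{thm:main}.

Finally, add widely spaced constants to the $m$ bounded scores of Theorem~\ref{thm:lower}(ii). Their subgraphs become nested, so $\mathcal V=1$, while the testing problem and the bound $M$ are unchanged. As $m$ is arbitrary, no sample size depending only on $\mathcal V$, $M$, $\phi$, $p$, $\alpha$, $\varepsilon$ and $\delta$ can guarantee a type-II error below $1/2$. \qed

\end{document}
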